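\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mI}{\mathrm{I}}
\newcommand{\AGD}{\mathtt{AGD}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Combining preconditioners with a majority politician}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a smooth and strongly convex function has condition number at most $\kappa$ under one of $N$ given preconditioners, and that we do not know which one. We give a deterministic method that reduces the optimality gap by a factor $\eps$ with $O(\sqrt{\kappa}\,(\log(1/\eps)+\log\kappa\log N))$ calls to a first-order oracle. The bound depends neither on the dimension nor on how bad the other preconditioners are. If $\kappa$ and the scaling of the preconditioners are unknown, it holds with $N$ replaced by $N\log_2(2\kappa)$. For large $\kappa$ and $N\ge\kappa^2$ we show that deterministic methods need $\Omega(\sqrt{\kappa}\log N)$ calls, even on quadratics. Without strong convexity they need $\Omega(N)$ calls.
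\end{abstract}

\section{Introduction}

A black-box method accesses a convex function $f:\R^n\to\R$ through an oracle that returns $f(x)$ and $\nabla f(x)$, and its cost is the number of oracle calls \cite{NY83,Nes04}. Bubeck and Lee \cite{BL16} proposed to put a {\em politician} between the method and the oracle. This is a procedure that may replace the query $x$ by any point $y$ with $f(y)\le f(x)$. Their aim was to merge several algorithms into one, spending computation freely in order to save gradients. This raises a basic question. One can always combine $N$ methods by running them side by side, at the price of a factor $N$. When can one do substantially better?

We study this question for methods that differ in their geometry, namely accelerated gradient descent with $N$ different preconditioners. For a positive definite matrix $A$ we write $\|v\|_A^2=v^\top Av$. We also write $D_f(y,x)=f(y)-f(x)-\nabla f(x)^\top(y-x)$ and $f^*=\min f$.

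\begin{definition}
The class $\cF_{\alpha,\beta}(A)$ consists of the differentiable functions $f:\R^n\to\R$ such that
\[
\frac{\alpha}{2}\|y-x\|_A^2\le D_f(y,x)\le\frac{\beta}{2}\|y-x\|_A^2\qquad\text{for all }x,y.
\]
Given $\kappa\ge2$ and positive definite matrices $A_1,\dots,A_N$ with $N\ge2$, we say that the candidate $i\in[N]$ is valid if $f\in\cF_{1,\kappa}(A_i)$.
\end{definition}

If we are told a valid candidate, Nesterov's method reduces $f-f^*$ by a factor $\eps$ in $O(\sqrt\kappa\log(1/\eps))$ calls. Now suppose we only know that a valid candidate exists. The $N$ methods ask for gradients at $N$ unrelated points. Averaging their steps is unsafe, since one step of an invalid candidate can be arbitrarily long in the valid norm. Our main result (Theorem \ref{th:main}) is that nevertheless
\begin{equation}\label{eq:main}
O\Big(\sqrt\kappa\log\frac1\eps+\sqrt\kappa\,\log\kappa\,\log N\Big)
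\end{equation}
oracle calls suffice. The price of not knowing the right method is thus additive, and logarithmic in $N$. The algorithm is deterministic, and no relation between the matrices $A_i$ is assumed. For $\kappa$ above an absolute constant and $N\ge\kappa^2$, the second term in \eqref{eq:main} is optimal for deterministic algorithms up to the factor $\log\kappa$ (Theorem \ref{th:lower}). Strong convexity is essential: without it the price for deterministic algorithms is at least linear in $N$ (Theorem \ref{th:weak}).

To our knowledge no earlier method achieves the accelerated rate of the best candidate on general strongly convex functions with an overhead that is logarithmic in $N$ and free of other parameters. Adaptation to unknown scalar parameters in a fixed norm is well understood, see \cite{JTZ26} for a recent result. The closest work is multidimensional backtracking \cite{KPSH23}, which uses failed steps as cutting planes in the space of diagonal preconditioners. It obtains the unaccelerated rate of the best diagonal preconditioner up to a factor $O(\sqrt n)$. Online scaling \cite{GCYU24} approaches the unaccelerated rate of the best preconditioner in a convex set, after an initial phase that depends polynomially on Euclidean parameters of the problem. In online learning one can compete with many norms using one gradient per round \cite{FKMS17,Cut19}, but one needs bounds on the gradients in each of these norms, and the bounds enter the guarantee. More is known for quadratics. Multipreconditioned conjugate gradient \cite{BG06} uses $N$ matrix-vector products per iteration. The randomized algorithms of \cite{JLMSST23} even find a good nonnegative combination of given matrices, and they rely on the Hessian being fixed.

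Our algorithm, the {\em majority politician} (Section \ref{sec:pol}), follows the pattern of the weighted majority algorithm \cite{LW94}. The difficulty is to take a majority vote among norms. We show that a known matrix mean does this in any dimension (Section \ref{sec:center}): if $f$ is seen to be badly conditioned in the mean norm, then a quarter of the candidates are shown to be invalid at once. A second tool (Section \ref{sec:probe}) handles the case where the mean norm reports progress and the candidates do not.

\section{Logdet center}\label{sec:center}

Let $w$ be a probability vector on $[N]$, and write $w(S)=\sum_{i\in S}w_i$. Consider the function
\[
\Phi(C)=\sum_{i=1}^Nw_i\log\det(C+A_i)-\frac12\log\det C
\]
on positive definite matrices. Its minimizer is the mean of the $A_i$ for the symmetrized log-determinant divergence \cite{CM12,Sra16}. We only need an approximate stationary point.

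\begin{definition}
A positive definite matrix $C$ is a center for $w$ if
\[
0.49\,C^{-1}\preceq\sum_{i=1}^Nw_i(C+A_i)^{-1}\preceq0.51\,C^{-1}.
\]
\end{definition}

A center can be found by the usual fixed point iteration for this mean. Let $K$ be the least number such that $A_i\preceq KA_j$ for all $i,j$. This number affects the arithmetic cost of our algorithm, but not its number of oracle calls.

\begin{proposition}\label{prop:center}
Started at $A_1$, the iteration $C\mapsto C'=\big(2\sum_iw_i(C+A_i)^{-1}\big)^{-1}$ reaches a center within $O(1+n\log K)$ steps.
\end{proposition}

\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $(C')^{-1}C$. By concavity of $\log\det$,
\[
\Phi(C')-\Phi(C)\le\frac12\tr\big((C')^{-1}(C'-C)\big)+\frac12\log\det\big((C')^{-1}C\big)=-\frac12\sum_k(\lambda_k-1-\log\lambda_k).
\]
If $C$ is not a center then some $\lambda_k$ lies outside $[0.98,1.02]$, so $\Phi$ decreases by an absolute constant. On the other hand, if $\mu_{ik}$ are the eigenvalues of $A_i^{-1}C$, then
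\[
\Phi(C)=\sum_iw_i\Big(\frac12\log\det A_i+\sum_k\log\big(\mu_{ik}^{1/2}+\mu_{ik}^{-1/2}\big)\Big).
\]
Each term of the inner sum is at least $\log2$, and at $C=A_1$ it is at most $\log2+\frac12\log K$. Hence the total decrease is at most $\frac n2\log K$.
\end{proof}

The change of variables $x\mapsto C^{1/2}x$ replaces $A_i$ by $C^{-1/2}A_iC^{-1/2}$ and turns the center $C$ into the center $\mI$. It preserves $D_f$, the $A_i$-norms of steps, and the $A_i^{-1}$-norms of gradients. We may therefore assume that $C=\mI$ whenever convenient.

The next lemma plays the role that Gr\"unbaum's inequality plays for the center of gravity. It holds for steps and for gradients simultaneously.

\begin{lemma}\label{lem:median}
Let $C$ be a center for $w$. For all $v,g\in\R^n$,
\[
w\Big(\Big\{i:\|v\|_{A_i}\ge\tfrac23\|v\|_C\Big\}\Big)\ge\frac14
\qquad\text{and}\qquad
w\Big(\Big\{i:\|g\|_{A_i^{-1}}\ge\tfrac23\|g\|_{C^{-1}}\Big\}\Big)\ge\frac14 .
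\]
\end{lemma}

\begin{proof}
Assume $C=\mI$ and $\|v\|=1$. Cauchy--Schwarz gives $v^\top(\mI+A_i)^{-1}v\ge1/(1+\|v\|_{A_i}^2)$, and thus
\[
0.51\ge\sum_i\frac{w_i}{1+\|v\|_{A_i}^2}\ge\frac9{13}\,w\big(\{i:\|v\|_{A_i}<\tfrac23\}\big).
\]
The first claim follows because $0.51\cdot13/9<3/4$. Since $(\mI+A_i^{-1})^{-1}=\mI-(\mI+A_i)^{-1}$, we also have $\sum_iw_i(\mI+A_i^{-1})^{-1}\preceq0.51\,\mI$. The same argument then gives the second claim.
\end{proof}

We now relate the center to the oracle. Recall from \cite[Section 2.1]{Nes04} that every $f\in\cF_{\alpha,\beta}(A)$ with $\alpha>0$ satisfies
\begin{equation}\label{eq:dual}
\frac1{2\beta}\|\nabla f(y)-\nabla f(x)\|_{A^{-1}}^2\le D_f(y,x)\le\frac1{2\alpha}\|\nabla f(y)-\nabla f(x)\|_{A^{-1}}^2 .
\end{equation}

\begin{definition}
A finite set $X$ of queried points refutes the candidate $i$ if for some $x,y\in X$,
\[
2D_f(y,x)<\max\Big(\|y-x\|_{A_i}^2,\ \frac1\kappa\|\nabla f(y)-\nabla f(x)\|_{A_i^{-1}}^2\Big).
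\]
\end{definition}

This condition can be checked from the oracle's answers. By \eqref{eq:dual} a valid candidate is never refuted.

\begin{proposition}\label{prop:transfer}
Let $C$ be a center for $w$. If the candidates refuted by $X$ have total weight less than $1/4$, then some $h\in\cF_{1/5,\,5\kappa}(C)$ has the same values and gradients as $f$ on $X$.
\end{proposition}

\begin{proof}
Assume $C=\mI$. For $x,y\in X$ put $v=y-x$, $p=\nabla f(y)-\nabla f(x)$ and $D=D_f(y,x)$. The interpolation theorem of \cite[Theorem 4]{THG17} states that, for $0\le\alpha<\beta$, the data on $X$ extend to a function in $\cF_{\alpha,\beta}(\mI)$ if and only if every ordered pair satisfies
\begin{equation}\label{eq:interp}
D\ge\frac1{2(1-\alpha/\beta)}\Big(\frac1\beta\|p\|^2+\alpha\|v\|^2-\frac{2\alpha}\beta p^\top v\Big).
\end{equation}
By Lemma \ref{lem:median} some unrefuted $i$ has $\|v\|\le\frac32\|v\|_{A_i}$, and so $\|v\|^2\le\frac92D$. In the same way, possibly with another candidate, $\|p\|^2\le\frac92\kappa D$. In particular $D_f\ge0$ on $X\times X$, so $p^\top v=D_f(y,x)+D_f(x,y)\ge0$. For $\alpha=1/5$ and $\beta=5\kappa$ the right hand side of \eqref{eq:interp} is therefore at most $\frac{25}{48}\cdot\frac15\cdot9D\le D$.
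\end{proof}

The function $f$ itself may be very badly conditioned with respect to $C$. The proposition says that no method can notice this without refuting a quarter of the candidates. The idea of running an accelerated method until it either succeeds or yields a certificate against its assumptions was used in \cite{CDHS17} for non-convex problems.

\section{Probing direction}\label{sec:probe}

Lemma \ref{lem:median} is one-sided. A gradient can be small for the center and large for every candidate. For example, let $n=N$ be large, let $w$ be uniform, and take $A_i=\mI-(1-\delta)e_ie_i^\top$ with $\delta$ tiny. Then $\mI$ is a center, while $g=(1,\dots,1)$ has $\|g\|^2_{A_i^{-1}}\ge1/\delta$ for all $i$. Waiting for the gradient to become small for the candidates would bring a dependence on $\delta$.

In this situation each candidate believes in a very flat direction $d_i$. To refute it we need a change of gradient with a visible component along $d_i$. We can produce any prescribed change of gradient $q$ by minimizing a linear tilt of $f$, but only up to a small relative error. So we need a $q$ that tests many directions at once, in a way that survives this error. The construction below uses a semidefinite relaxation for products of quadratic forms, see \cite{Bar14}.

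\begin{lemma}\label{lem:probe}
Let $(d_i)_{i\in G}$ be finitely many nonzero vectors in $\R^n$ and let $\nu$ be a probability vector on $G$. There is a unit vector $q$ such that, for every unit vector $e$ and every $p$ with $\|p-q\|\le1/25$,
\[
\nu\Big(\Big\{i:|p^\top d_i|\ge\tfrac16|e^\top d_i|\Big\}\Big)\ge\frac1{30}.
\]
One can find $q$ deterministically with $\mathrm{poly}(n,|G|)$ arithmetic operations and symmetric eigendecompositions.
\end{lemma}

\begin{proof}
We may assume $\|d_i\|=1$. We first find $Z\succ0$ with $\tr Z=1$ such that the vectors $u_i=d_i/\|d_i\|_Z$ satisfy
\begin{equation}\label{eq:frame}
\sum_i\nu_i(a^\top u_i)^2\le2\|a\|^2\qquad\text{for all }a\in\R^n.
\end{equation}
Start from $Z=\mI/n$. While a unit vector $a$ violates \eqref{eq:frame}, replace $Z$ by $(1-t)Z+tY$, where $Y=\frac9{10}aa^\top+\frac1{10n}\mI$ and $t=\frac1{100n}$. This preserves $\tr Z=1$ and $Z\succeq\mI/(10n)$. The ratios $r_i=\|d_i\|_Y^2/\|d_i\|_Z^2$ lie in $[0,10n]$, and their $\nu$-average $\bar r$ is at least $1.8$. Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, the update increases $\sum_i\nu_i\log\|d_i\|_Z^2$ by
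\[
\sum_i\nu_i\log\big(1+t(r_i-1)\big)\ge t(\bar r-1)-t^2(10n\bar r+1)\ge\frac t2 .
\]
This sum starts at $-\log n$ and is never positive. Hence \eqref{eq:frame} holds after at most $200n\log n$ updates.

Write $Z=\sum_k\lambda_kz_kz_k^\top$ with orthonormal $z_k$, and let $q=\sum_k\xi_k\sqrt{\lambda_k}\,z_k$ with $4$-wise independent uniform signs $\xi_k$. Then $\|q\|=1$, $\mathbb E(q^\top u_i)^2=1$ and $\mathbb E(q^\top u_i)^4\le3$. H\"older's inequality gives $\mathbb E|q^\top u_i|\ge1/\sqrt3$. Such signs have an explicit sample space of polynomial size \cite{ABI86}, so by enumeration we find $q$ with $\sum_i\nu_i|q^\top u_i|\ge1/\sqrt3$.

Let $E$ be the set in the statement, which is unchanged if $d_i$ is replaced by $u_i$. By \eqref{eq:frame} we have $\sum_i\nu_i|a^\top u_i|\le\sqrt2\|a\|$ for all $a$. Applying this to $a=p-q$ and to $a=e$ gives
\[
\sum_{i\in E}\nu_i|p^\top u_i|\ge\frac1{\sqrt3}-\frac{\sqrt2}{25}-\frac{\sqrt2}6\ge0.28 .
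\]
By Cauchy--Schwarz and \eqref{eq:frame} the left hand side is at most $1.04\sqrt{2\nu(E)}$. Thus $\nu(E)\ge1/30$.
\end{proof}

\section{Majority politician}\label{sec:pol}

Let $\AGD(x,b)$ denote the following routine. It runs $m=\lceil20\sqrt\kappa\log(14\kappa)\rceil$ steps of Nesterov's constant momentum method for the class $\cF_{1/5,\,5\kappa}(\mI)$ on the function $f-\langle b,\cdot\rangle$, starting from $x$. It then queries the last iterate $z$ and returns it. This takes $m+1$ oracle calls, the first of which is at $x$.

On a function of that class the optimality gap is multiplied by at most $2e^{-m/(5\sqrt\kappa)}$ \cite[Section 2.2]{Nes04}. By \eqref{eq:dual} the squared gradient norm is multiplied by at most $50\kappa\,e^{-m/(5\sqrt\kappa)}\le1/(625\kappa^3)$. Hence, whenever the oracle's answers during the routine agree with some $h\in\cF_{1/5,\,5\kappa}(\mI)$,
\begin{equation}\label{eq:agd}
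\|\nabla f(z)-b\|\le\eta\,\|\nabla f(x)-b\|,\qquad\text{where }\eta=\frac1{25\kappa^{3/2}} .
\end{equation}

The politician is described in Algorithm \ref{alg:pol}. Each round makes one run to descend and one run to probe. It then lowers the weight of every candidate that has been refuted or that has seen progress in its own norm. Unlike in \cite{BL16}, the politician keeps an internal state and we charge it for every evaluation of $f$.

\begin{algorithm}[t]
\caption{Majority politician (one round)}\label{alg:pol}
\DontPrintSemicolon
\textbf{Parameters:} $\kappa\ge2$, the matrices $A_1,\dots,A_N$, a probability vector $\pi>0$.\;
\textbf{State:} weights $W_1,\dots,W_N$, equal to $\pi$ before the first round.\;
\textbf{Input:} a query $x$.\;
Let $w=W/\sum_iW_i$. Compute a center for $w$, and use coordinates in which it is $\mI$.\;
Let $x'=\AGD(x,0)$ and $g=\nabla f(x')$.\;
\If{$g\ne0$}{
Let $G=\{i:\|\nabla f(x)\|_{A_i^{-1}}\ge\frac23\|\nabla f(x)\|\}$.\;
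Let $q$ be given by Lemma \ref{lem:probe} for $d_i=A_i^{-1}g$ and $\nu_i=w_i/w(G)$, $i\in G$.\;
Let $z=\AGD(x',g+q)$.\;
}
Say that $i$ is {\em served} if $\|g\|_{A_i^{-1}}\le\frac1\kappa\|\nabla f(x)\|_{A_i^{-1}}$.\;
Halve $W_i$ for each $i$ that is served, or is refuted by the points queried in this round.\;
\textbf{Output:} a point $y$ of least value among those queried in this round.\;
\end{algorithm}

\begin{lemma}\label{lem:round}
In every round, the candidates that are served or refuted have $w$-weight at least $1/120$.
\end{lemma}

\begin{proof}
If $g=0$ then every candidate is served. So assume that $g\ne0$ and that the refuted candidates have weight less than $1/4$. By Proposition \ref{prop:transfer}, all answers received in the round agree with some $h\in\cF_{1/5,\,5\kappa}(\mI)$. Put $p=\nabla f(z)-g$. Applying \eqref{eq:agd} to both runs, and \eqref{eq:dual} to $h$, we get
\[
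\|g\|\le\eta\|\nabla f(x)\|,\qquad\|p-q\|\le\eta\le\frac1{25},\qquad2D_f(z,x')=2D_h(z,x')\le5\|p\|^2 .
\]
Lemma \ref{lem:median} gives $w(G)\ge1/4$. Lemma \ref{lem:probe} with $e=g/\|g\|$ then gives a set $E\subset G$ with $w(E)\ge1/120$ such that, for $i\in E$,
\[
\frac{\|g\|^2_{A_i^{-1}}}{6\|g\|}\le|p^\top A_i^{-1}g|\le\|p\|_{A_i^{-1}}\|g\|_{A_i^{-1}} .
\]
Suppose that $i\in E$ is not refuted. Then $\|p\|_{A_i^{-1}}^2\le2\kappa D_f(z,x')\le5\kappa\,(1.04)^2$. Using also $i\in G$, we obtain
\[
\|g\|_{A_i^{-1}}\le6\|p\|_{A_i^{-1}}\|g\|\le14\sqrt\kappa\,\eta\,\|\nabla f(x)\|\le21\sqrt\kappa\,\eta\,\|\nabla f(x)\|_{A_i^{-1}}\le\frac1\kappa\|\nabla f(x)\|_{A_i^{-1}} .
\]
Thus every candidate in $E$ is refuted or served.
\end{proof}

The politician can be paired with any method that does not increase the function value. The simplest such method submits the previous answer as its next query.

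\begin{theorem}\label{th:main}
Let $y_1,y_2,\dots$ be the answers of the majority politician to queries $x_1,x_2,\dots$ that satisfy $f(x_{k+1})\le f(y_k)$. If $f\in\cF_{1,\kappa}(A_i)$, then for all $k$,
\[
f(y_k)-f^*\le\kappa^{\,\log_2(1/\pi_i)-k/170}\,\big(f(x_1)-f^*\big).
\]
In particular, with $x_{k+1}=y_k$ and any $\eps\in(0,1)$, the optimality gap is reduced by a factor $\eps$ within
\[
O\Big(\sqrt\kappa\log\frac1\eps+\sqrt\kappa\,\log\kappa\,\log\frac2{\pi_i}\Big)
\]
oracle calls, which is \eqref{eq:main} for uniform $\pi$. A round uses $\mathrm{poly}(n,N,\kappa,\log K)$ arithmetic operations and symmetric eigendecompositions.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:round}, each round multiplies $\sum_jW_j$ by at most $239/240$. Let $s$ be the number of rounds among the first $k$ in which $i$ is served. As $i$ is never refuted, $\pi_i2^{-s}\le(239/240)^k$. This gives $s\ge k/170-\log_2(1/\pi_i)$.

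In a round where $i$ is served, applying \eqref{eq:dual} twice with one point at the minimizer yields
\[
f(y)-f^*\le f(x')-f^*\le\frac12\|g\|^2_{A_i^{-1}}\le\frac1{2\kappa^2}\|\nabla f(x)\|_{A_i^{-1}}^2\le\frac1\kappa\big(f(x)-f^*\big).
\]
In all other rounds $f(y)\le f(x)$. This proves the first claim. It follows that $O(\log(2/\pi_i)+\log(1/\eps)/\log\kappa)$ rounds suffice, and each makes at most $2(m+1)=O(\sqrt\kappa\log\kappa)$ calls. The arithmetic bound follows from Proposition \ref{prop:center} and Lemma \ref{lem:probe}, since refutation is checked on $O(m^2)$ pairs of points.
\end{proof}

\section{Unknown parameters and larger families}

So far $\kappa$ was known and the valid matrix was correctly scaled. Both assumptions can be dropped.

\begin{corollary}\label{cor:free}
There is a deterministic algorithm, given only $A_1,\dots,A_N$, a starting point $x_1$ and $\eps\in(0,1)$, with the following property. Suppose that $f\in\cF_{\alpha,\beta}(A_i)$ for some $i$ and some $0<\alpha\le\beta$, and let $\kappa=\max(2,\beta/\alpha)$. Then after
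\[
O\Big(\sqrt\kappa\log\frac1\eps+\sqrt\kappa\,\log\kappa\,\log\big(N\log_2(2\kappa)\big)\Big)
\]
calls, the best queried point has optimality gap at most $\eps(f(x_1)-f^*)$.
\end{corollary}

\begin{proof}
Fix $v\ne0$, query $x_1$ and $x_1+v$, and rescale every $A_j$ so that $\|v\|_{A_j}^2=2D_f(x_1+v,x_1)$. For the rescaled $A_i$ we have $\alpha\le1\le\beta$, and hence $1/\kappa\le\alpha\le1$.

For $\ell=1,2,\dots$, run the politician from $x_1$ with condition number parameter $2^\ell$ and uniform weights on the $N\ell$ matrices $2^{-s}A_j$, where $j\in[N]$ and $s\in[\ell]$. Stop stage $\ell$ after the number of rounds that Theorem \ref{th:main} prescribes for accuracy $\eps$. This stage costs $O(2^{\ell/2}(\log(1/\eps)+\ell\log(2N\ell)))$ calls.

For $\ell=\lceil\log_2(2\kappa)\rceil$ some $s\in[\ell]$ satisfies $\alpha/2\le2^{-s}<\alpha$. Then $f\in\cF_{1,2^\ell}(2^{-s}A_i)$, so this stage succeeds. The total cost up to this stage is at most a constant times the bound for this stage.
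\end{proof}

Because only $\log N$ enters the oracle bound, one can compete with an infinite family by discretizing it. For example, let $B_1,\dots,B_p\succeq0$ have a positive definite sum, and consider all matrices $\sum_j\theta_jB_j$ with $\theta\in[1/\Lambda,1]^p$. When the $B_j$ are coordinate projections, this means tuning one step size per block of variables. Rounding each $\theta_j$ down to a power of two at most doubles the condition number. So Corollary \ref{cor:free} gives the accelerated rate of the best such combination, with $\log N\le p\log(2+\log_2\Lambda)$.

The oracle bound also extends to $N$ arbitrary norms. Suppose that $\kappa\geq 2$ is known and that $\frac12|y-x|^2\le D_f(y,x)\le\frac\kappa2|y-x|^2$ for one of the given norms $|\cdot|$. By Alexandrov's theorem $f$ has a Hessian $H$ at some point, and $A=H/\kappa$ satisfies $\|v\|_A^2\le|v|^2\le\kappa\|v\|_A^2$. Choose any matrix with this property for each norm that admits one, and discard the other norms. Then $f\in\cF_{1,\kappa^2}(A_i)$ for some $i$, so $O(\kappa\log(1/\eps)+\kappa\log\kappa\log N)$ calls suffice. The first term is the usual bound for steepest descent in the correct norm.

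\section{Lower bounds}

In this section the algorithm is deterministic and knows the matrices and all parameters. It may query any points, and it outputs any point $\hat x$. The proofs are in the appendix.

\begin{theorem}\label{th:lower}
Let $\kappa\ge40000$ and $N\ge\kappa^2$. On $\R^N$ let $A_i=\mI-e_ie_i^\top+\frac1{4N}\mI$. For every deterministic algorithm that makes at most $\sqrt\kappa\log(N)/768$ calls, there are $i\in[N]$ and a quadratic $f\in\cF_{1,\kappa}(A_i)$ such that
\[
f(\hat x)-f^*\ge\tfrac12\big(f(0)-f^*\big).
\]
\end{theorem}

In large dimension $\Omega(\sqrt\kappa\log(1/\eps))$ calls are needed for small $\eps$ even with one known preconditioner \cite{NY83}. So for $\kappa$ and $N$ as in Theorem \ref{th:lower} and $\eps<1/2$, the deterministic complexity, in the worst case over dimensions and families, is $\Omega(\sqrt\kappa\log(N/\eps))$. In this range \eqref{eq:main} is optimal up to a factor $O(\log\kappa)$. It is optimal up to a constant if $\kappa$ is bounded or if $\log(1/\eps)\ge\log\kappa\log N$.

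One might hope to combine in the same way the guarantees for smooth convex functions, which involve the smoothness and the distance to a minimizer. This is impossible.

\begin{theorem}\label{th:weak}
For every $N\ge2$ there are positive definite diagonal matrices $A_1,\dots,A_N$ on $\R^N$ with the following property. For every deterministic algorithm that makes at most $N-2$ calls, there are $i\in[N]$ and $f\in\cF_{0,2}(A_i)$, with a minimizer $x^*$ satisfying $\|x^*\|_{A_i}=1$, such that $f(\hat x)-f^*\ge1/8$.
\end{theorem}

On such a function, gradient descent from the origin with the preconditioner $A_i$ reaches an error below $1/8$ in $O(1)$ steps.

\section{Discussion}

When gradients are the expensive resource and the objective is strongly convex, one does not have to choose a preconditioner in advance. Each bit needed to describe a good one costs $O(\sqrt\kappa\log\kappa)$ oracle calls, and this is paid only once. The results have three limitations.
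\begin{itemize}
\item A factor $\log\kappa$ separates the overhead in Theorem \ref{th:main} from Theorem \ref{th:lower}, and the latter does not cover $N<\kappa^2$.
\item The lower bounds are for deterministic algorithms. For the quadratics of Theorem \ref{th:lower} one random query reveals the valid candidate, so a randomized lower bound would need another construction.
\item The arithmetic cost is polynomial in $n$ and $N$. It is well above the $O(n\,\mathrm{poly}(k))$ budget for step $k$ proposed in \cite{BL16}, and for exponentially large families our result is only an oracle bound. We have not optimized constants or run experiments.
\end{itemize}
Two further questions seem natural.
\begin{itemize}
\item For non-quadratic functions, can one compete with all nonnegative combinations of $p$ matrices at a cost polylogarithmic in $p$?
\item Is there an analogue of the center for $N$ smooth mirror maps, when $f$ is well conditioned relative to one of them?
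\end{itemize}

\appendix

\section{Proof of Theorem \ref{th:lower}}

We write $x[j]$ for the $j^{th}$ coordinate of $x$, and $\Pi_S$ for the projection onto the coordinates in $S$. Candidate $i$ claims that coordinate $i$ is nearly flat. The adversary will answer each query by giving up only about a $1/\sqrt\kappa$ fraction of the remaining candidates. It selects them with the following known consequence of spectral sparsification (compare \cite{AB13}).

\begin{lemma}\label{lem:subset}
Let $Y\subset\R^U$ be a subspace of dimension at most $T$, where $T\ge1$ is an integer, and let $0<\rho\le1$. There is $S\subset U$ with $|S|\le16\rho|U|+4T$ such that $\|\Pi_Sy\|^2\ge\rho\|y\|^2$ for all $y\in Y$.
\end{lemma}

\begin{proof}
Let $u=|U|$, $k=\dim Y$ and $r=\max(4T,\lceil16\rho u\rceil)$. If $r\ge u$ take $S=U$, and if $k=0$ take $S=\emptyset$. Otherwise we use the dual set spectral sparsification lemma of \cite{BDM14}. It states that if $\sum_{j=1}^ua_ja_j^\top=\mI_k$, $\sum_{j=1}^ub_jb_j^\top=\mI_\ell$ and $k<r\le u$, then there are weights $s_j\ge0$, at most $r$ of them nonzero, with
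\[
\sum_js_ja_ja_j^\top\succeq\big(1-\sqrt{k/r}\big)^2\mI_k,\qquad\sum_js_jb_jb_j^\top\preceq\big(1+\sqrt{\ell/r}\big)^2\mI_\ell .
\]
Let the $a_j$ be the rows of a matrix whose columns form an orthonormal basis of $Y$, and let $b_j=e_j\in\R^u$. Then $\sum_js_jy[j]^2\ge\|y\|^2/4$ on $Y$, and $s_j\le4u/r$. The support $S$ of $s$ therefore satisfies $\|\Pi_Sy\|^2\ge\frac r{16u}\|y\|^2\ge\rho\|y\|^2$.
\end{proof}

Set $\rho=6/\sqrt\kappa\le1/32$, $\delta=1/(4N)$ and $T=\lfloor\log(N)/(128\rho)\rfloor\ge1$. We may assume that the algorithm makes exactly $T$ queries $v_1,\dots,v_T$.

\paragraph{The adversary.} Let $U_0=[N]$ and $R_0=0$. On receiving $v_t$, let
\[
Y_t=\Pi_{U_{t-1}}\mathrm{Span}(v_1,\dots,v_t).
\]
Choose $S_t\subset U_{t-1}$ by applying Lemma \ref{lem:subset} to $Y_t$, and put $U_t=U_{t-1}\setminus S_t$. Let $R_tx$ be the point $y\in Y_t$ that minimizes $\|\Pi_{S_t}(x-y)\|$. Since $\Pi_{S_t}$ is injective on $Y_t$, this defines a linear map $R_t$. Moreover $\Pi_{S_t}R_tx$ is the orthogonal projection of $\Pi_{S_t}x$ onto $\Pi_{S_t}Y_t$. Hence
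\begin{equation}\label{eq:R}
\|R_tx\|^2\le\frac1\rho\|\Pi_{S_t}x\|^2,\qquad\|\Pi_{S_t}(x-R_tx)\|\le\|\Pi_{S_t}x\|,\qquad R_tv_s=\Pi_{U_{t-1}}v_s\ \ (s\le t).
\end{equation}
Define
\[
Q_t(x)=\|\Pi_{S_t}(x-R_tx)\|^2+\frac4\rho\|R_tx-\Pi_{U_{t-1}}R_{t-1}x\|^2,\qquad
f_0(x)=\frac\delta2\|x\|^2-\delta\sum_{j=1}^Nx[j].
\]
The adversary answers with the value and gradient of $f_0+Q_1+\dots+Q_t$ at $v_t$.

\paragraph{Two candidates survive.} We have $|U_t|\ge(1-16\rho)|U_{t-1}|-4T$ and $1-16\rho\ge e^{-32\rho}$. Using $\rho^{-2}\le\kappa\le\sqrt N$ and $\log N\le4N^{1/4}$, we get
\[
|U_T|\ge e^{-32\rho T}N-\frac T{4\rho}\ge N^{3/4}-\frac{\log N}{512\rho^2}\ge\frac12N^{3/4}\ge2 .
\]
Once $\hat x$ is output, choose distinct $i,j\in U_T$ with $|\hat x[i]|\le|\hat x[j]|$, and let
\[
f=f_0+Q,\qquad Q(x)=\sum_{t=1}^TQ_t(x)+\|\Pi_{U_T\setminus\{i\}}(x-R_Tx)\|^2 .
\]
By the last identity in \eqref{eq:R}, the forms $Q_t$ with $t>s$ and the final term of $Q$ all vanish at $v_s$. They are nonnegative, so their gradients vanish there too. Thus all the answers were those of $f$.

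\paragraph{Candidate $i$ is valid.} Write $x_{-i}=\Pi_{[N]\setminus\{i\}}x$. We claim that
\begin{equation}\label{eq:Q}
\frac12\|x_{-i}\|^2\le Q(x)\le\frac{17}{\rho^2}\|x_{-i}\|^2 .
\end{equation}
Since $2D_f(y+x,y)=2Q(x)+\delta\|x\|^2$ and $34/\rho^2\le\kappa$, this implies $f\in\cF_{1,\kappa}(A_i)$.

Put $r_t=R_tx$ and $\Delta_t=r_t-\Pi_{U_{t-1}}r_{t-1}$. The sets $S_t$ are disjoint and avoid $i$, so \eqref{eq:R} gives
\[
\sum_t\|\Delta_t\|^2\le4\sum_t\|r_t\|^2\le\frac4\rho\|x_{-i}\|^2.
\]
Again by \eqref{eq:R}, the other terms of $Q$ add up to at most $(2+2/\rho)\|x_{-i}\|^2$. As $16/\rho^2+2+2/\rho\le17/\rho^2$, the upper bound in \eqref{eq:Q} follows.

For the lower bound, let $\bar x=\sum_t\Pi_{S_t}r_t+\Pi_{U_T}r_T$. The sets $S_1,\dots,S_T,U_T$ partition $[N]$, so
\begin{equation}\label{eq:Q2}
Q(x)=\|(x-\bar x)_{-i}\|^2+\frac4\rho\sum_t\|\Delta_t\|^2 .
\end{equation}
Since $r_t\in Y_t$, the choice of $S_t$ gives $\|\Pi_{U_t}r_t\|\le\sqrt{1-\rho}\,\|r_t\|$. Hence $\|r_t\|\le\|\Delta_t\|+(1-\rho/2)\|r_{t-1}\|$. The triangle inequality in $\ell_2$ then yields
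\[
\Big(\sum_t\|r_t\|^2\Big)^{1/2}\le\frac2\rho\Big(\sum_t\|\Delta_t\|^2\Big)^{1/2}.
\]
As $r_t$ is supported on $S_t\cup U_t$ and $r_0=0$, we obtain
\begin{align*}
\|\bar x\|^2&=\sum_{t=1}^T\big(\|r_t\|^2-\|\Pi_{U_t}r_t\|^2\big)+\|\Pi_{U_T}r_T\|^2
=\sum_{t=1}^T\big(\|r_t\|^2-\|r_t-\Delta_t\|^2\big)\\
&\le2\sum_t\|r_t\|\|\Delta_t\|\le\frac4\rho\sum_t\|\Delta_t\|^2 .
\end{align*}
With \eqref{eq:Q2} this gives $Q(x)\ge\|(x-\bar x)_{-i}\|^2+\|\bar x\|^2\ge\frac12\|x_{-i}\|^2$, which proves \eqref{eq:Q}.

\paragraph{The output is bad.} We have $f(0)=0$ and $f^*\le f(e_i)=-\delta/2$. By \eqref{eq:Q} and $|\hat x[i]|\le|\hat x[j]|$,
\[
f(\hat x)\ge\sum_{l\ne i,j}\Big(\frac{\hat x[l]^2}2-\delta|\hat x[l]|\Big)+\frac{\hat x[j]^2}2-2\delta|\hat x[j]|\ge-\frac{N+2}2\,\delta^2\ge-\frac\delta4\ge\frac{f^*}2 .
\]
Therefore $f(\hat x)-f^*\ge\frac12(f(0)-f^*)$.\qed

\section{Proof of Theorem \ref{th:weak}}

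We use a resisting oracle with local smoothing, in the style of \cite{NY83,GN15}. Let $\gamma=1/(4N^2)$, and let $\varphi$ be a smooth even probability density supported in $[-\gamma/3,\gamma/3]^N$. There is a number $L$, depending only on $\varphi$, such that $\nabla^2(H*\varphi)\preceq L\,\mI$ for every $1$-Lipschitz function $H$. Put
\[
A_i=e_ie_i^\top+N(1+L)(\mI-e_ie_i^\top).
\]

Let $v_1,\dots,v_{N-2}$ be the queries, and let $v_{N-1}=\hat x$. At time $t$, let $j_t$ maximize $|v_t[j]|$ over $j\notin\{j_1,\dots,j_{t-1}\}$. Define
\[
H_t(x)=\max\Big(0,\ \max_{s\le t}\big(|x[j_s]|-s\gamma\big)\Big),\qquad
f_t(x)=\frac12\Big(\sum_jx[j]-1\Big)^2+N\,(H_t*\varphi)(x),
\]
and answer according to $f_t$. Let $f=f_{N-1}$, and let $i$ be the one index that is never chosen.

If $s>t$ and $\|x-v_t\|_\infty\le\gamma/2$, then $|x[j_s]|-s\gamma\le|x[j_t]|-t\gamma$. So $H_{N-1}=H_t$ on this cube, and $f=f_t$ in a neighborhood of $v_t$. The answers are therefore those of $f$.

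The function $f$ is convex and nonnegative, and $f(e_i)=0$. Thus $x^*=e_i$ is a minimizer, and $\|x^*\|_{A_i}=1$. Since $H_{N-1}$ does not depend on $x[i]$,
\[
v^\top\nabla^2f(x)\,v\le2v[i]^2+(2N+NL)\|v_{-i}\|^2\le2\|v\|_{A_i}^2 ,
\]
so $f\in\cF_{0,2}(A_i)$.

Finally suppose that $f(\hat x)<1/8$. Jensen's inequality gives $H_{N-1}\le H_{N-1}*\varphi$, and hence $|\hat x[j]|<\frac1{8N}+N\gamma=\frac3{8N}$ for all $j\ne i$. The same bound holds for $j=i$ by the choice of $j_{N-1}$. Then $\sum_j\hat x[j]<3/8$, and so $f(\hat x)\ge\frac12(5/8)^2>1/8$, a contradiction.\qed

\end{document}
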